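# A Gradient Adjustment that Converges in General Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent can cycle when several losses interact. The adjustments proposed to stop the cycling have guarantees that are local or limited to special classes of games, and several impossibility theorems suggest that this cannot be helped. We show that it can, once a null set of initial conditions is discarded. *Adjugate gradient adjustment* (AGA) is a closed formula in the current parameters, simultaneous gradient and game Hessian. It uses no memory, clock or noise. The key result is that its divergence equals one, whatever the game. Volume therefore expands at a constant rate, and it can leave only through the equilibria. Almost every trajectory converges to the set of equilibria, and to a single equilibrium if the game is analytic. No convexity, monotonicity or genericity is assumed, and the result also holds in discrete time. Applied to the replicator dynamics, AGA converges to a Nash equilibrium from almost every initial condition in every finite game and every discounted stochastic game. The regular equilibria that attract it are those of positive index, which include the stable ones. No local rule that converges in all games can be more selective.

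## 1. Introduction

Under mild conditions, gradient descent on a single loss finds a local minimum from almost every initialization (Lee et al., 2016). When $n$ players descend $n$ different losses, they may instead orbit an equilibrium forever or be captured by a limit cycle. Balduzzi et al. (2018) proposed repairing the dynamics with the help of the game Hessian. Their symplectic gradient adjustment (SGA) handles potential games, Hamiltonian games and neighborhoods of stable fixed points. Later adjustments likewise have guarantees that are local or need special structure.

This paper exhibits an adjustment with a global guarantee:

$$
v=-\int_0^{\tau}\operatorname{adj}(I+tH)\,\xi\;dt. \tag{1}
$$

Here $\xi$ is the simultaneous gradient at the current point $w$, $H$ is the game Hessian there, and $\tau$ is the time at which the ray $w+t\xi$ leaves the parameter domain.

**Background and problem description.** By a *gradient adjustment* we mean autonomous dynamics whose velocity is a fixed function of the current parameters and the derivatives of the losses at those parameters. Is there one that reaches equilibrium from almost every initial condition in every game?

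Economists have asked the same question about prices since the cycling examples of Scarf (1960). The global Newton method (Branin, 1972; Smale, 1976) is an adjustment in this sense. However, its guarantee needs regularity and a start on the boundary, and it can fail on an open set of interior starts (Keenan, 1981). Homotopy methods allow interior starts, but must remember where they started (Chow et al., 1978; Kamiya, 1990; Herings, 1997). To our knowledge the question has remained open.

**Outline and summary of main contributions.** Section 2 introduces the adjustment and proves the *expansion law* $\operatorname{div}v=1$. It plays the role that conservation of energy plays in Hamiltonian games, but holds for all games.

Theorem 3 is the main result. From a uniformly random start, the probability that the dynamics have not reached the equilibrium set by time $t$ is at most $e^{-t}$. The only assumptions are smoothness and, for unconstrained games, a boundary condition that keeps the parameters bounded. Theorem 5 gives a discrete-time version. Theorem 6 identifies the regular equilibria that attract, and proposition 7 shows that this selection is optimal. Theorem 8 gives a dimension-free rate in monotone games.

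Section 4 applies the results to finite games, stochastic games and exchange economies.

**Caveat.** AGA does not converge *only* to stable fixed points, which was the goal of Balduzzi et al. Proposition 7 shows that a local rule can meet that goal only by exhaustive search. The exceptional null set may contain rest points that are not equilibria.

The speed $\|v\|$ can be exponentially large, so the bound $e^{-t}$ is not a bound on computation. No method is expected to be fast in all games (Hirsch et al., 1989; Daskalakis et al., 2009). AGA uses the whole Hessian, and we report no experiments.

**Related work.** The known impossibility theorems each assume something that AGA lacks.

- Hart & Mas-Colell (2003) assume uncoupled dynamics.
- Letcher (2021) assumes that strict maxima are avoided.
- Hsieh et al. (2021) treat methods that track the unadjusted dynamics.
- Milionis et al. (2023) and Soleymani et al. (2026) require uniform attraction of all initial conditions.
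- Saari (1985) treats discrete iterations that are not tuned to any smoothness bound.

On the positive side, STay-ON-the-Ridge finds first-order equilibria of constrained games (Daskalakis et al., 2023; Kosohorská et al., 2026). It starts at a corner of the domain and carries a discrete state. In response to a conjecture of Biggar et al. (2026), Wang (2026) constructs dynamics for explicitly given finite games with rational payoffs that can be evaluated in polynomial time and converge to a Nash equilibrium from every start. That result has no exceptional set. Ours uses only derivatives at the current point and covers smooth games that have no finite description.

Several ingredients are classical. The retraction $w\mapsto w+\tau\xi$ and the determinant identities in lemma 1 come from analytic proofs of Brouwer's theorem (Evans, 2010, §8.1.4). Kellogg et al. (1976) follow the fibers of the same retraction. Rantzer (2001) showed that positive divergence can replace a Lyapunov function, and Vaidya & Mehta (2008) gave a discrete analogue. Turning a family of paths into one vector field is the idea behind the construction of Moser (1965) and behind flow matching (Lipman et al., 2023).

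**Notation.** The adjugate satisfies $M\operatorname{adj}(M)=\det(M)I$. Its entries are polynomials of degree $d-1$ in those of the $d\times d$ matrix $M$. Constants $C$ may change from line to line. Proofs not given in the text are in the appendix.

## 2. Games and volume

We treat unconstrained and constrained games together. Each comes with a convex body $K\subset\mathbb R^d$, a vector field $\xi$, a set of equilibria $Z$, and a residual $\rho$.

**Definition 1.** *An **unconstrained game** has $C^3$ losses $\ell_1,\dots,\ell_n$ on $\mathbb R^d$, where player $i$ controls the block $w_i$. Its simultaneous gradient is $\xi=(\nabla_{w_1}\ell_1,\dots,\nabla_{w_n}\ell_n)$. We always assume that the game is **confined** to a ball $K=\{\|w\|\le R\}$, meaning that*

$$
\langle w,\xi(w)\rangle\ge 0\quad\text{when }\|w\|=R.
$$

*It is **strictly confined** if the inequality is strict. The equilibria are the fixed points $Z=\{w\in K:\xi(w)=0\}$, and $\rho=\|\xi\|$.*

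Some such assumption is needed for fixed points to exist. Adding weight decay to losses with bounded gradients gives strict confinement for large $R$.

**Definition 2.** *In a **game on simplices**, $K$ is a product of probability simplices, each with at least two actions. The weight on action $a$ is $w_a$. Each action has an **advantage** $g_a$, which is a $C^2$ function near $K$. On $K$, the advantages satisfy $\sum_a w_ag_a=0$, summed over the actions of any one simplex. Set*

$$
\xi_a=-w_ag_a,\qquad Z=\{w\in K: g_a(w)\le0\ \text{for all }a\},\qquad \rho^2=\sum_a\max(g_a,0)^2 .
$$

Thus $-\xi$ is the replicator field. We delete one coordinate from each simplex to view $K$ as a convex body in $\mathbb R^d$. For a vector $y$, the component $y_a$ is the derivative of $w_a$ along $y$.

If player $i$ controls a simplex and has loss $\ell_i$, take $g_a=\sum_{a'}w_{a'}\partial_{a'}\ell_i-\partial_a\ell_i$, summing over that simplex. Then $Z$ is the set of first-order Nash equilibria. These are Nash equilibria when each loss is convex in its player's parameters. A box is a product of one-dimensional simplices, so box-constrained games are covered with no boundary condition.

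In both settings $\xi$ is $C^2$ and vanishes on $Z$, while $\rho$ is Lipschitz on $K$ and vanishes exactly on $Z$. The **Hessian** $H=D\xi$ has symmetric part $S$ and antisymmetric part $A$. Let $U=\operatorname{int}K\setminus Z$, and let $\mu$ be the uniform distribution on $K$.

### 2.1. Warmup: from energy to area

**Example 1** (a bilinear game). *Let $\ell_1=xy$ and $\ell_2=-xy$. Then $\xi=(y,-x)$ circles the origin and $A^\top\xi=w$. SGA descends along $\xi+\lambda A^\top\xi$, which lowers the energy $\frac12\|\xi\|^2$.*

*The ray $w+t\xi$ leaves the disk of radius $R$ at time $\tau=\sqrt{R^2-\|w\|^2}/\|w\|$. Run SGA with $\lambda=\tau/2$, sped up by the factor $\tau$:*

$$
\dot w=-\tau\xi-\tfrac{\tau^2}{2}A^\top\xi,\qquad\text{so that}\qquad \frac{d}{dt}\big(R^2-\|w\|^2\big)=R^2-\|w\|^2 .
$$

*The area of the annulus outside $w$ grows like $e^t$. The disk has finite area, so $w$ reaches the origin in finite time.*

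In a general game, descent on the energy can get stuck in local minima. The argument from area has no such weakness.

### 2.2. Adjugate gradient adjustment

For $w\in U$, the **exit time** is $\tau(w)=\max\{t:w+t\xi(w)\in K\}$. On the ball and on simplices, respectively,

$$
\tau=\frac{\sqrt{\langle w,\xi\rangle^2+\|\xi\|^2(R^2-\|w\|^2)}-\langle w,\xi\rangle}{\|\xi\|^2},
\qquad\qquad
\tau=\frac1{\max_a g_a}. \tag{2}
$$

The second formula holds because $(w+t\xi)_a=w_a(1-tg_a)$. In both cases $\tau$ is locally Lipschitz on $U$ and $0<\tau\le C/\rho$.

**Definition 3.** *The **adjugate gradient adjustment** is the vector field $v$ on $U$ given by (1).*

The integral has a closed form. The Faddeev–LeVerrier recursion gives $\operatorname{adj}(I+tH)=\sum_{k<d}t^kB_k$, so

$$
v=-\sum_{k=0}^{d-1}\frac{\tau^{k+1}}{k+1}B_k\xi,\qquad B_0=I,\quad B_k=\frac{\operatorname{tr}(HB_{k-1})}{k}I-HB_{k-1}. \tag{3}
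$$

The first term is simultaneous gradient descent. The second has $B_1=A^\top+(\operatorname{tr}S)I-S$, and so contains the symplectic adjustment. The last has $B_{d-1}=\operatorname{adj}H$, which is the global Newton direction.

The following picture motivates the formula but is not needed for the proofs. An implicit gradient step of size $t$ from a point $p$ solves $w+t\xi(w)=p$. As $t$ grows, $w$ moves with velocity $-(I+tH)^{-1}\xi$. If $p$ is uniform on $K$, the solutions have signed density $\det(I+tH)$ on $\{\tau>t\}$. Multiplying density by velocity and integrating over $t$ gives (1). Each path needs to remember its own $p$, but their total flux does not.

### 2.3. The expansion law

**Lemma 1** (expansion law). *In every game, $v$ is locally Lipschitz on $U$ and $\operatorname{div}v=1$ almost everywhere on $U$.*

*Proof.* The first claim follows from (3). The matrix $M_t=I+tH$ is the Jacobian of the $C^2$ map $w\mapsto w+t\xi(w)$. It therefore satisfies Piola's identity $\sum_\alpha\partial_\alpha(\operatorname{adj}M_t)_{\alpha\beta}=0$. Together with Jacobi's formula, this gives

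$$
\operatorname{div}\big(\operatorname{adj}(M_t)\xi\big)=\operatorname{tr}\big(\operatorname{adj}(M_t)H\big)=\partial_t\det M_t .
$$

At any point where $\tau$ is differentiable, it follows that

$$
\operatorname{div}v=1-\det M_\tau-\nabla\tau^\top\operatorname{adj}(M_\tau)\,\xi=1-\det\big(M_\tau+\xi\nabla\tau^\top\big),
$$

where the last step is the matrix determinant lemma.

The final matrix is the Jacobian of the map $w\mapsto w+\tau(w)\xi(w)$, which takes values in $\partial K$. Compose this map with a nonzero linear functional that is maximized over $K$ at the image of the given point. The composition has a maximum at that point, so its gradient vanishes. Hence the Jacobian is singular. $\square$

Volume must also be prevented from escaping through the boundary. Call $b=R^2-\|w\|^2$ the *boundary function* of the ball, and call the weights $b=w_a$ the boundary functions of a product of simplices.

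**Lemma 2** (no leaks). *For each $\epsilon>0$ there is a constant $C_\epsilon$ such that, on $U\cap\{\rho\ge\epsilon\}$ and for every boundary function $b$,*

$$
\|v\|\le C_\epsilon\qquad\text{and}\qquad|\langle\nabla b,v\rangle|\le C_\epsilon\, b .
$$

## 3. Algorithms

### 3.1. Finding equilibria

Let $w(t)$, $0\le t<T$, be the maximal solution of $\dot w=v(w)$ in $U$. A start in $Z$ is already at equilibrium, and we then set $T=0$. A game is *analytic* if $\xi$ is real-analytic near $K$.

**Theorem 3** (almost global convergence). *Take any game as in definition 1 or 2, and draw $w(0)$ from $\mu$. Then:*

1. *$\Pr(T>t)\le e^{-t}$ for all $t\ge0$.*
2. *For every measurable $f\ge0$,*
$$
\mathbb E\int_0^Tf(w(t))\,dt\le\int_Uf\,d\mu. \tag{4}
$$
3. *Almost surely, $\operatorname{dist}(w(t),Z)\to0$ as $t\to T$.*
4. *If $Z$ is finite or the game is analytic, then almost surely $w(t)$ converges to a single equilibrium.*

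*Proof.* Let $U_t$ be the open set of starts with $T>t$, and let $\phi_t:U_t\to U$ be the flow map, which is injective. By lemma 1 and Liouville's formula, $\phi_t$ multiplies volume by $e^t$. (For locally Lipschitz $v$, the formula follows from the smooth case by mollifying, which preserves $\operatorname{div}v=1$.) Therefore

$$
\int_{U_t}f\circ\phi_t\,d\mu=e^{-t}\int_{\phi_t(U_t)}f\,d\mu\le e^{-t}\int_Uf\,d\mu .
$$

Taking $f=1$ proves claim 1. Integrating over $t$ proves claim 2.

For claim 3, consider any trajectory with $T<\infty$, and suppose it has a limit point $p\notin Z$ as $t\to T$. By lemma 2 its speed is bounded near $p$. Since the remaining time tends to zero, $w(t)\to p$. Maximality of the solution rules out $p\in U$, so $b(p)=0$ for some boundary function $b$. But lemma 2 bounds $\frac d{dt}\log b(w(t))$ near $T$, so $b$ cannot tend to zero in finite time. This is a contradiction.

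For finite $Z$, claim 4 follows from claim 3 by continuity. For analytic games, apply (4) to $f=\|v\|$. By lemma 4 below, the trajectory has finite expected length, so it converges almost surely. $\square$

**Lemma 4** (finite flux). *If the game is analytic, then $\int_U\|v\|\,d\mu<\infty$. If $\xi$ is polynomial of degree at most $m$, then $\int_U|v_\alpha|\,d\mu\le(m+1)^dD_\alpha$, where $D_\alpha$ is the width of $K$ along coordinate $\alpha$.*

Equilibria need not be isolated or regular in the analytic case. This matters for overparametrized networks, whose equilibria typically form continua.

**Example 2** (crossing a limit cycle). *Let $\ell_{1,2}=\frac14(\|w\|^2-1)^2\pm xy$ and $R>1$. Then $\xi=(\|w\|^2-1)w+(y,-x)$. Gradient descent from any $w\neq0$ is drawn to the unit circle and rotates forever.*

*The field $v$ commutes with rotations and vanishes on $\partial K$. Applying lemma 1 and the divergence theorem to the annulus outside $w$ gives the same radial equation as in example 1. Every trajectory in $U$ reaches the origin, which is the only fixed point.*

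### 3.2. Discrete time

**Algorithm 1** Adjugate Gradient Adjustment

> **Input:** point $w$, with $\xi$, $H$, $\rho$ evaluated at $w$; learning rate $\eta$
> **if** $\rho=0$ **then return** $w$
> $\tau\leftarrow$ exit time (2); $\ B\leftarrow I$; $\ v\leftarrow-\tau\xi$
> **for** $k=1,\dots,d-1$ **do**
> $\qquad B\leftarrow\frac1k\operatorname{tr}(HB)\,I-HB$
> $\qquad v\leftarrow v-\frac{\tau^{k+1}}{k+1}B\xi$
> **Output:** $w+\eta\,\rho^{2d+2}\,v$

A step takes $O(d^4)$ arithmetic operations. The factor $\rho^{2d+2}$ keeps the discretization error smaller than the gain in volume.

**Theorem 5.** *Take a strictly confined game or a game on simplices. There is $\eta_0>0$ such that, for $0<\eta\le\eta_0$, the iterates $w^{(k)}$ of algorithm 1 from $w^{(0)}\sim\mu$ remain in $K$ and satisfy*

$$
\mathbb E\sum_{k\ge1}\rho\big(w^{(k)}\big)^{2d+2}\le\frac2\eta .
$$

*Hence they approach $Z$ almost surely. If $Z$ is finite or the game is analytic, they converge almost surely to a single equilibrium.*

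The threshold $\eta_0$ depends only on $K$, a bound on the $C^2$ norm of $\xi$ (or of the advantages), and, for the ball, a positive lower bound on $\langle w,\xi\rangle$ over $\partial K$. The learning rate does not have to decrease with time or with the target accuracy.

### 3.3. Which equilibria are found

An equilibrium $z$ is **regular** if $H(z)$ is invertible. For unconstrained games we also require $z\in\operatorname{int}K$. Its **index** is the sign of $\det H(z)$.

**Theorem 6.** *A regular equilibrium of index $+1$ attracts every trajectory that starts near it in $U$. No trajectory starting in $U$ converges to a regular equilibrium of index $-1$. The same holds for the iterates in theorem 5.*

*Proof.* Near $z$ we have $1/\tau=O(\|w-z\|)$ and $\xi=H(z)(w-z)+O(\|w-z\|^2)$. Substituting $t=s\tau$ in (1) gives

$$
\tau^{-d}v=-\int_0^1\operatorname{adj}\big(\tau^{-1}I+sH\big)\,\xi\,ds=-\frac{\det H(z)}{d}\,(w-z)+O\big(\|w-z\|^2\big). \tag{5}
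$$

A step of algorithm 1 is this vector times the positive scalar $\eta\rho^{2d+2}\tau^d=O(\rho^{d+2})$. So in both continuous and discrete time, the distance to $z$ strictly increases near $z$ if the index is $-1$.

If the index is $+1$, the distance decreases, at a rate that is bounded below while $w$ stays away from $z$. Trajectories that last forever therefore converge to $z$. A trajectory with $T<\infty$ approaches $Z$ by the proof of theorem 3, and $z$ is the only equilibrium nearby. $\square$

Balduzzi et al. call a fixed point *stable* if $S\succeq0$ around it. The eigenvalues of $H$ then have nonnegative real parts, so every regular stable fixed point has index $+1$ and attracts AGA. So does the origin in example 2, where $S=-I$. We now show that this is unavoidable.

Consider $C^\infty$ games with $d\ge2$ scalar players that are strictly confined to a fixed ball $K$. A **local rule** assigns to each such game a Lipschitz vector field that keeps $K$ forward invariant. The fields of two games must agree on any open set where their losses agree. The field $\rho^{2d+2}v$ is an example, by the proof of theorem 5.

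**Proposition 7** (limits of selection).

1. *Suppose a local rule converges to a fixed point from almost every start in every game with finitely many fixed points. Then every regular fixed point of index $+1$, in every game, attracts a set of positive measure.*
2. *Suppose a local rule converges to a stable fixed point from almost every start in every game that has one. Then, in every game that has none, almost every trajectory is dense in $K$.*

The first claim extends the idea of Letcher (2021) from strict maxima to all fixed points of positive index. It implies that a universally convergent local rule cannot reduce to gradient descent in potential games, because a regular saddle with exactly two descent directions has index $+1$.

### 3.4. Monotone games

An unconstrained game is *monotone* if $S\succeq0$ on $K$. Hamiltonian games, convex potential games and convex–concave zero-sum games are examples. In these games AGA is fast even when it is slowed to the speed of gradient descent. Define

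$$
W(w)=\int_0^{\tau}\det(I+tH)\,dt,\qquad u=\frac vW .
$$

**Theorem 8.** *In a confined monotone game, $u$ has the same orbits as $v$ and satisfies $\|u\|\le\|\xi\|$ and $\langle u,\xi\rangle<0$ on $U$. If $\dot w=u(w)$ and $w(0)\sim\mu$, then the expected total time spent in $\{\|\xi\|\ge\epsilon\}$ is at most $2R/\epsilon$.*

*Proof.* For $t\ge0$ we have $\langle y,(I+tH)y\rangle\ge\|y\|^2$. Hence $\det(I+tH)>0$. Moreover, $-(I+tH)^{-1}\xi$ has norm at most $\|\xi\|$ and negative inner product with $\xi$. The field $u$ is a weighted average of these vectors, which proves the first sentence.

Time along $u$ is the integral of $W$ along $v$. Since $\tau\le2R/\|\xi\|$, inequality (4) bounds the expected time by

$$
\int_{\{\|\xi\|\ge\epsilon\}}W\,d\mu\le\int_0^{2R/\epsilon}\int_{\{\tau>t\}}\det(I+tH)\,d\mu\,dt .
$$

By monotonicity, $w\mapsto w+t\xi(w)$ is injective on $K$. It maps $\{\tau>t\}$ into $K$, so the inner integral is at most one. $\square$

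## 4. Applications

### 4.1. Finite games

In a finite game, let $g_a$ be the payoff a player gains by switching to action $a$. Let $F_a=w_ag_a$ be the replicator field, and let $r=\max_ag_a$ be the largest gain available to any player.

**Corollary 9.** *In every finite $n$-player game, degenerate or not, the dynamics*

$$
\dot w=\int_0^1\operatorname{adj}\big(rI-s\,DF\big)\,F\;ds \tag{6}
$$

*converge to a Nash equilibrium from almost every mixed strategy profile. From a uniform start, the expected $\ell_1$-length of the path in $\mathbb R^d$ is at most $d(n+2)^d$. A regular Nash equilibrium is asymptotically stable if and only if its index is $+1$.*

*Proof.* By the first equality in (5), the field equals $\tau^{-d}v$ on $U$. It is Lipschitz on $K$, vanishes on $Z$, and is tangent to the faces by the proof of lemma 2. So a solution that starts in $U$ stays there and runs through a whole forward orbit of $v$.

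The field $\xi=-F$ is polynomial of degree at most $n+1$. Convergence and the length bound now follow from theorem 3 and lemma 4. The last claim follows from (5), which extends to the boundary by continuity. $\square$

The right side of (6) is a polynomial in the strategies, the payoffs and $r$, so it depends continuously on the game. Positive index is a classical necessary condition for an equilibrium to be stable under adjustment dynamics (Demichelis & Ritzberger, 2003). Equation (6) stabilizes all regular equilibria of positive index at once. In discrete time, one learning rate serves all games of a given size with payoffs in $[0,1]$.

### 4.2. Stochastic games

Consider a discounted general-sum stochastic game with finitely many players, states and actions. Use one simplex for each player and each state at which that player has a choice. Let $g_a=Q_i(s,a)-V_i(s)$ be the usual advantage under the current stationary policies.

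The values solve a linear system that is invertible throughout $K$, so the game is analytic. By Bellman's optimality equation, $Z$ is the set of stationary Markov perfect equilibria. Theorems 3 and 5 show that AGA converges to such an equilibrium from almost every initial policy profile.

### 4.3. Exchange economies

Let $w$ be a price vector in the simplex, and let $g$ be an excess demand function that is $C^2$ up to the boundary. Walras' law is the identity $\sum_aw_ag_a=0$, and $Z$ is the set of competitive equilibria with free disposal. Thus (6) is an autonomous price mechanism that approaches the equilibrium set from almost every initial price. It needs no regularity assumption and no record of the initial price.

## 5. Discussion

Most convergence proofs for games look for a quantity that decreases along each trajectory. General games offer no evident candidate. The expansion law avoids the difficulty by measuring progress on sets of trajectories. An attracting cycle, a chaotic attractor or a spurious sink would trap a set of positive volume, and no such set can expand forever in a bounded domain.

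The main obstacle to using AGA at scale is its cost. Saari & Simon (1978) showed that universally effective price mechanisms need most of the Jacobian, so cheaper rules should be expected to give up some generality. It would be useful to know which games are already solved by the first few terms of (3). The step size in theorem 5 is also very conservative, and an integrator that respects the expansion law exactly might allow much longer steps.

# APPENDIX

## A. Proofs

**Proof of lemma 2.** On $\{\rho\ge\epsilon\}$ the exit time is at most $C/\epsilon$, so $v$ is bounded by (3).

*The ball.* Let $c=\langle w,\xi\rangle$. It is Lipschitz on $K$ and nonnegative on $\partial K$, so $c\ge-Cb$. The equation $\|w+\tau\xi\|=R$ reads

$$
2\tau c+\tau^2\|\xi\|^2=b .
$$

This gives $\tau^2\epsilon^2\le b+2C\tau b$, so $\tau^2\le C_\epsilon b$. The same equation then gives $|\tau c|\le C_\epsilon b$. By (3), $\|v+\tau\xi\|\le C_\epsilon\tau^2$. Hence $|\langle w,v\rangle|\le C_\epsilon b$, which is the claim because $\nabla b=-2w$.

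*Simplices.* On the facet $w_a=0$ we have $\xi_a=0$ and $(Hy)_a=-g_ay_a$. The hyperplane $\{y:y_a=0\}$ therefore contains $\xi$ and is invariant under $H$. Each $B_k$ is a polynomial in $H$, so $(B_k\xi)_a=0$ on the facet. Since $B_k\xi$ is $C^1$, it follows that $|(B_k\xi)_a|\le Cw_a$ on $K$. Now apply (3). $\square$

**Proof of lemma 4.** Let $I_\alpha$ be the range of the coordinate $w_\alpha$ on $K$. On the open set $E=\{(w,t):w\in U,\ 0<t<\tau(w)\}$, define

$$
\Gamma(w,t)=\big(w+t\xi(w),\,w_\alpha\big)\in K\times I_\alpha .
$$

Its Jacobian determinant is

$$
\det\begin{pmatrix}I+tH&\xi\\ e_\alpha^\top&0\end{pmatrix}=-\big(\operatorname{adj}(I+tH)\,\xi\big)_\alpha .
$$

Suppose every point has at most $N$ preimages at which this determinant is nonzero. The area formula gives

$$
\int_U|v_\alpha|\,dw\le\int_E|\det D\Gamma|\le N\operatorname{vol}(K)\,D_\alpha .
$$

It remains to bound $N$. If $\xi$ is polynomial of degree at most $m$, Bézout's bound on nonsingular solutions gives $N\le(m+1)^d$.

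If $\xi$ is analytic, put $s=t/(1+t)$. Each nonsingular preimage of $(p,c)$ becomes an isolated point in the fiber over $(p,c)$ of

$$
\big\{(w,s,p,c)\in K\times[0,1]\times K\times I_\alpha:\ (1-s)(w-p)+s\,\xi(w)=0,\ w_\alpha=c\big\}.
$$

This set is compact and semianalytic. Gabrielov's theorem states that the fibers of such a set under a coordinate projection have a uniformly bounded number of connected components (see Bierstone & Milman, 1988, §3). So $N$ is finite. $\square$

**Proof of theorem 5.** Write $h=\eta\rho^{2d+2}$ for the step size. Let $G=\rho^{2d+2}v$, with $G=0$ on $Z$. The update map is $\Phi(w)=w+\eta G(w)$.

*Step 1: bounds.* The formulas (2) extend $\tau$ to a locally Lipschitz function on $K\setminus Z$. We claim that $\|\nabla\tau\|\le C/\rho^2$ almost everywhere.

On simplices this holds because $\max_ag_a\ge\rho/C$. On the ball, put $p=w+\tau\xi$ and differentiate $\|p\|^2=R^2$ to get

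$$
\langle p,\xi\rangle\nabla\tau=-(I+\tau H)^\top p,\qquad\text{where}\quad \langle p,\xi\rangle=\sqrt{\langle w,\xi\rangle^2+\|\xi\|^2b}.
$$

By strict confinement, $\langle w,\xi\rangle$ has a positive lower bound near $\partial K$. Away from $\partial K$, so does $b$. Hence $\langle p,\xi\rangle\ge\rho/C$, and the claim follows.

Together with $\tau\le C/\rho$ and (3), this gives $\|v\|\le C\rho^{-d}$ and $\|Dv\|\le C\rho^{-d-1}$. Therefore

$$
\|G\|\le C\rho^{d+2},\qquad\|DG\|\le C\rho^{d+1}. \tag{7}
$$

In particular $G$ is Lipschitz on $K$. On the ball, $G$ vanishes on $\partial K$. On simplices, $|G_a|\le Cw_a$ by the proof of lemma 2.

For small $\eta$, then, $\Phi$ is bi-Lipschitz onto its image and maps $\operatorname{int}K$ into itself. Also, $\rho\ge\rho(w)/2$ on the segment from $w$ to $\Phi(w)$. Thus $\Phi(U)\subset U$.

*Step 2: a discrete expansion law.* By lemma 1 and (7), almost everywhere on $U$,

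$$
\log\det D\Phi=\operatorname{div}(hv)+O\big(\eta^2\|DG\|^2\big)=h+\langle\nabla h,v\rangle+O(\eta h).
$$

The function $\rho^2$ has a Lipschitz gradient of norm at most $C\rho$. So $\nabla\log h$ is Lipschitz with constant $C/\rho(w)^2$ along the segment from $w$ to $\Phi(w)$. This gives

$$
\log h(\Phi(w))-\log h(w)=\langle\nabla h,v\rangle+O\big(\eta^2\|G\|^2/\rho^2\big)=\langle\nabla h,v\rangle+O(\eta h).
$$

For small $\eta$, the first expression exceeds the second by at least $h/2$. Exponentiating,

$$
\frac{\det D\Phi(w)}{h(\Phi(w))}\ \ge\ \frac{e^{h(w)/2}}{h(w)}\ \ge\ \frac1{h(w)}+\frac12. \tag{8}
$$

*Step 3: occupation.* Let $p_k$ be the density of $w^{(k)}$ on $U$ with respect to $\mu$. Then $p_0=1$ and $p_{k+1}(\Phi(w))=p_k(w)/\det D\Phi(w)$, while $p_{k+1}=0$ outside $\Phi(U)$.

Let $q_k=p_1+\dots+p_k$, with $q_0=0$. If $q_k\le2/h$ almost everywhere, then by (8)

$$
q_{k+1}(\Phi(w))=\frac{1+q_k(w)}{\det D\Phi(w)}\le\frac{2}{h(\Phi(w))}.
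$$

By induction $q_k\le2/h$ for all $k$. For every measurable $f\ge0$ it follows that

$$
\mathbb E\sum_{k\ge1}h\big(w^{(k)}\big)f\big(w^{(k)}\big)\le2\int_Uf\,d\mu .
$$

Taking $f=1$ gives the stated bound, so $\rho(w^{(k)})\to0$ almost surely. The step lengths then tend to zero by (7), which gives convergence when $Z$ is finite. In analytic games, take $f=\|v\|$ and use lemma 4. The sum of the step lengths is then finite almost surely. $\square$

**Proof of proposition 7.** *Claim 1.* Let $z$ be regular with index $+1$. Choose a small closed ball $N\subset\operatorname{int}K$ centered at $z$ that contains no other fixed point. Then $\xi/\|\xi\|$ has degree one on $\partial N$, as does $w/\|w\|$ on $\partial K$.

By Hopf's theorem, self-maps of a sphere with equal degree are homotopic. So there is a smooth field $\xi'$ that equals $\xi$ on $N$, equals $w$ near $\partial K$ and outside $K$, and vanishes only at $z$. It is the simultaneous gradient of the losses

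$$
\ell_i'(w)=\ell_i(z_i,w_{-i})+\int_{z_i}^{w_i}\xi_i'(s,w_{-i})\,ds,
$$

which agree with the original losses on $N$.

In the new game, almost every trajectory converges to $z$. Let $E$ be the set of points whose trajectories converge to $z$ without leaving $\operatorname{int}N$. The preimages of $E$ under the time-$k$ maps, $k\in\mathbb N$, cover almost all of $K$. These maps are bi-Lipschitz onto their images, so $E$ has positive measure. By locality, the points of $E$ follow the same trajectories in the original game.

*Claim 2.* Take a game with no stable fixed point, and an open ball $N\subset K$ with center $c$. Let $\chi$ be a smooth bump function that is compactly supported in $N$ and equals one near $c$. Replace each loss by

$$
(1-\chi)\,\ell_i+\tfrac12\chi\,\|w-c\|^2 .
$$

The new game has a stable fixed point at $c$, and all of its stable fixed points lie in $N$.

A trajectory of the original game that avoids $N$ is also a trajectory of the new game, and it cannot converge to a point of $N$. Such trajectories therefore start in a null set. Taking the union over all balls with rational center and radius proves the claim. $\square$
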